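# Θ(3^{m/3}) Value Functions Are Necessary and Sufficient for Safety-Aware Task Composition

Claude

*Autonomous unpublished manuscript*

## Abstract

Zero-shot composition pays off when few value functions have to be learned in advance. Leahy, Mann and Serlin compose avoidance constraints by taking minima of Q-tables, but their general guarantee stores a separate table slice for every subset of the labeled regions. We determine how far this cost can be reduced when there are $m$ regions besides the goal. We make three contributions:

i) If the agent can move freely inside each region, one value function per chordless path of the region graph suffices. There are fewer than $3^{1+m/3}$ such paths.

ii) This count is optimal up to a factor $O(m)$ for every region graph, and up to a constant in the worst case. The lower bound allows arbitrary label-based rewards, an arbitrary composition rule, and any fixed tolerance on path length. Even with tables tailored to the environment, the minimum rule needs $\Omega(3^{m/3}/\sqrt m)$ slices on a planar grid world of polynomial size.

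iii) Without free movement inside regions, the minimum rule needs $\Theta(2^m/\sqrt m)$ slices, so the original bound is nearly optimal.

## 1 Introduction

Boolean task composition lets a reinforcement learning (RL) agent solve new tasks by combining value functions that it has already learned [2]. For reachability in a deterministic environment, each table needs one slice per goal. Leahy, Mann and Serlin [1] added safety to this framework. Under their *prioritized safety* semantics, the agent never enters a region whose label the task negates, and it enters as few other regions as it can.

Such constraints are harder to compose than goals. Consider a hospital robot that is told each morning which wards are closed. The best route around two closed wards may differ from the best route around either one, and combining the two value functions can make the robot loop forever. Leahy et al. call this *chattering*. Their Assumption 3 offers two remedies: train each required conjunction of negations in advance, or add slices indexed by sets $G_{ok}$ of regions that may be crossed. To cover every layout of a set $\mathcal G$ of regions, the second remedy enlarges the table by a factor $2^{|\mathcal G|}$ [1, App. D].

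This work asks whether better slices, better rewards or a better composition rule can avoid that factor. For ordinary navigation, the base of the exponential can be lowered from $2$ to $3^{1/3}\approx1.442$, and no further.

**Contributions:** Let $|\mathcal G|=m+1$. (1) We show that the only sets $G_{ok}$ needed are the chordless paths of the region graph (Theorem 1). (2) We prove matching lower bounds in three settings (Theorems 2–4). (3) We show that the improvement depends on free movement inside regions (Theorem 5). Table 1 summarizes the bounds. All lower bounds use deterministic environments with polynomially many states and actions.

| Stored tables | Composition rule | Must be correct | Lower bound | Upper bound |
|---|---|---|---|---|
| optimal values of any label-based rewards | arbitrary | policy | $\Omega(3^{m/3})$ | $O(3^{m/3})$ |
| arbitrary | minimum | policy | $\Omega(3^{m/3}/\sqrt m)$ | $O(3^{m/3})$ |
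| arbitrary | symmetric, monotone | ranking of tasks by value | $\Omega(3^{m/3})$ | $O(3^{m/3})$ |
| arbitrary (no free movement) | minimum | policy | $\Omega(2^m/\sqrt m)$ | $O(2^m/\sqrt m)$ |

*Table 1: Worst-case number of value functions or slices for one goal.*

**Related work:** The closest work is [1], which builds on the Boolean task algebra [2] and gives no lower bound. Skill machines [3] handle avoidance with goals indexed by sets of violated constraints, which is also an exponential index set. Comp-LTL [4] plans over a region-level transition system and does not guarantee short paths. Terrés-Caballero and van Hoof [5] show that deterministic reachability composition amounts to selecting slices, and our construction selects slices in the same way. Their exponential example needs stochastic dynamics and exponentially many actions.

Storing one shortest-path structure per subgraph is the idea behind replacement path coverings [6]. Bilò et al. [7] prove that $\binom{L+f-1}{f}$ subgraphs can be necessary for $f$ edge faults and paths of $L$ edges. That bound concerns families of subgraphs, and it is $2^{O(\sqrt n)}$ on their $n$-vertex graphs. Ours concern arbitrary tables or arbitrary composition rules.

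The constant $3^{1/3}$ comes from extremal graph theory. Morrison and Scott [8, Sec. 2] determined the maximum number of induced paths between two vertices of a graph. Our Lemma 2 adapts their branching argument, and our braids are directed versions of their extremal graphs. Hiding one object from a list of queries, as in Theorem 2, is a standard technique in query learning [9]. Lemma 4 comes from viewing the minimum rule as a monotone term decision list [10].

## 2 Problem formulation

### 2.1 Markov decision processes

An *environment* is a deterministic labeled MDP with a finite state set $\mathcal S$. Each state has some *moves*, which lead to states, and an action $\mathsf{done}$, which ends the episode. Each state is labeled with a set of propositions. In a *grid world*, the states are the free cells of a planar grid with walls, and the moves are the four compass directions.

A *region* is a maximal connected set of states with the same nonempty label, where connectivity ignores the direction of moves. The set of regions is $\mathcal G$, and $|\mathcal G|=m+1$. A move *enters* a region if it starts outside the region and ends inside it. These are the moves that emit a symbol in [1].

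A *path* $\rho$ is a finite sequence of moves followed by $\mathsf{done}$. We write $|\rho|$ for its number of moves and $\mathrm{ent}(\rho)$ for its number of entries.

### 2.2 Safety properties

Chattering arises from conjunction, so we take a *task* $\phi$ to be a nonempty conjunction of literals. A region is *forbidden* if it carries a proposition that $\phi$ negates. The task *targets* $g$ if $g$ is the only region whose label satisfies $\phi$.

**Definition 1 (Prioritized safety path, after [1]).** A path is *admissible* if it enters no forbidden region and ends in a region whose label satisfies $\phi$. It is a *prioritized safety path* if no admissible path from the same state has fewer entries.

**Definition 2 ($\alpha$-optimal path).** For $1\le\alpha<\infty$, a prioritized safety path is *$\alpha$-optimal* if it is at most $\alpha$ times as long as the shortest prioritized safety path from the same state. Every prioritized safety path is $\infty$-optimal.

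The guarantee in [1, Theorem 4 and Lemma 1] is that composition behaves like direct training and follows a shortest prioritized safety path. This is the case $\alpha=1$.

### 2.3 Problem definition

**Assumption 1 (Traversable regions).** Any state of a region can be reached from any other state of that region without leaving it.

The assumption holds whenever moves are reversible, and so in every grid world. We remove it in Sec. 4.

An agent is *$\alpha$-correct* for a task if it produces an $\alpha$-optimal path from every state that has an admissible path.

**Problem 1.** Given a goal $g$, how many value functions must be stored to compose an agent that is $\alpha$-correct for every task targeting $g$?

In our lower bounds, correctness is required only for these tasks.

### 2.4 Boolean task algebra

We consider two models of storage. The first keeps the composition rule of [1, 2] and leaves the tables unrestricted.

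**Definition 3 (Library).** A *library* consists of a finite nonempty set $Z$ of *slices* and, for every literal $\lambda$, a table $Q_\lambda(s,z,a)\in[-\infty,\infty)$. The composed policy is

$$
\pi_\phi(s)=\arg\max_a U_\phi(s,a),\qquad U_\phi(s,a)=\max_{z\in Z}\ \min_{\lambda\in\phi}Q_\lambda(s,z,a). \tag{1}
$$

Ties are broken by a fixed order on the actions of $s$.

In [2], a slice is a goal. In [1, App. D], it is a pair $(g,G_{ok})$. The tables in Definition 3 may depend on the whole environment and need not satisfy any Bellman equation.

The second model stores true optimal value functions and leaves the composition rule unrestricted. The *trace* of a finite or infinite run lists the region occupied at each time, with a blank for unlabeled states.

**Definition 4 (Scheme).** An *objective* is any function $\Psi$ from traces to $[-\infty,\infty]$. Its value function $Q^\Psi(s,a)$ is the supremum of $\Psi$ over runs from $s$ that begin with $a$. A *scheme* of size $N$ consists of $N$ objectives and a *decoder*. The decoder is any rule that chooses an action from the task, the states visited so far, and the $N$ value functions at those states.

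Objectives include discounted and undiscounted returns of label-based rewards, penalty hierarchies of any depth, and reward machines.

## 3 Composition over chordless paths

The *region graph* $H$ has vertex set $\mathcal G$. For $r\ne r'$, it has an edge $r\to r'$ if some sequence of moves leads from $r$ to $r'$ with all intermediate states unlabeled.

A path $r_1\to\dots\to r_j$ of distinct vertices is *chordless* if there is no edge $r_i\to r_{i'}$ with $i'\ge i+2$. A single vertex counts as a chordless path. Let $\chi(u,g)$ be the number of chordless paths from $u$ to $g$, and let $\chi(g)=\sum_u\chi(u,g)$.

We use one slice for each chordless path $K$. Suppose that $K$ ends at $g$. A path in the environment *conforms* to $K$ if it enters only regions of $K$ and ends in $g$. Define

$$
\mathrm{cost}(\rho)=|\mathcal S|\cdot\mathrm{ent}(\rho)+|\rho| .
$$

Let $J_K(s,a)$ be the least cost of a conforming path from $s$ that begins with $a$, or $\infty$ if there is none. We say that $K$ *supports* the literal $p$ if $g$ carries $p$, and *supports* $\neg p$ if no region of $K$ carries $p$. Set

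$$
Q_\lambda(s,K,a)=\begin{cases}-J_K(s,a)&\text{if $K$ supports $\lambda$,}\\ -\infty&\text{otherwise.}\end{cases} \tag{2}
$$

The function $-J_K$ is the optimal Q-function of a reward with a step penalty, an entry penalty, and a prohibitive penalty for failing to conform. The construction is therefore both a library and a scheme.

**Remark 1.** The graph $H$ can be learned first. Under Assumption 1, $r\to r'$ is an edge exactly when $\min_aJ_{(r')}(s,a)$ is finite for $s\in r$.

**Remark 2.** In the six-region environment of [1, Fig. 1], the only nonadjacent pairs are $\{1,5\}$, $\{1,6\}$ and $\{2,6\}$. Region 6 is the end of 10 chordless paths, while there are 64 sets $G_{ok}$.

### 3.1 Theoretical analysis and lower bounds

We establish the following:

1. The slices in (2) suffice, and there are $O(3^{m/3})$ per goal.
2. Other rewards and composition rules cannot do substantially better.
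3. Tables tailored to the environment cannot do substantially better under (1), or under any symmetric monotone rule that ranks tasks correctly.

Complete proofs are in the Supplementary Material.

**Theorem 1.** *Under Assumption 1, the library (2) is $1$-correct for every task. Tasks targeting $g$ need only the $\chi(g)$ slices ending at $g$, and*

$$
\chi(g)<3^{1+m/3}.
$$

*If all prioritized safety paths of these tasks enter at most $k$ regions before $g$, where $1\le k\le m/3$, then at most $11(m/k)^k$ slices are needed.*

For integers $w\ge3$ and $k\ge1$, the *braid* $B_{w,k}$ has vertices $u$, $g$ and $(j,i)$, where $1\le j\le k$ and $0\le i<w$. We call $j$ the *layer*. The braid has all edges from $u$ to layer 1, from each layer to the next, and from layer $k$ to $g$. Thus $m=wk+1$ and $\chi(u,g)=w^k$.

**Theorem 2.** *Let $H$ be any loopless directed graph on $m+1$ vertices, let $u\neq g$ be vertices, and let $1\le\alpha<\infty$. There is a family of environments that satisfy Assumption 1, have region graph $H$, and share a state set of size $O(\alpha^2m^2)$, with the following property. Every scheme that is $\alpha$-correct on the whole family has size at least $\chi(u,g)$.*

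The scheme may be designed with knowledge of $H$, $\alpha$ and the state set. Choosing the best $u$ gives a lower bound of $(\chi(g)-1)/m$, so Theorem 1 is nearly optimal for every region graph. For $B_{3,k}$, the lower bound is $3^{(m-1)/3}$, which is within a factor $3^{4/3}<4.4$ of the upper bound.

For libraries, define

$$
\beta(w,k)=\max_{0\le t\le k}\binom kt(w-1)^{k-t}\ \ge\ \frac{w^k}{6\sqrt{k/w}+2}. \tag{3}
$$

**Theorem 3.** *Let $w\ge3$ and $k\ge1$.*

*(a) There is an $O(m)\times O(m)$ grid world with $m=wk$ in which every $1$-correct library has at least $\beta(w,k)$ slices. Its prioritized safety paths to $g$ enter at most $k$ regions before $g$.*

*(b) For every finite $\alpha\ge1$, there is an environment satisfying Assumption 1, with $m=wk+1$ and $O(\alpha^2m^3)$ states, in which every $\alpha$-correct library has at least $\beta(w,k)$ slices.*

*(c) There is an $O(m)\times O(m)$ grid world with $m=5k+1$ in which every $\infty$-correct library has at least $4^k$ slices.*

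With $w=3$, parts (a) and (b) give $\Omega(3^{m/3}/\sqrt m)$. Part (a) also prices the second option in Assumption 3 of [1], that paths cross at most $k$ regions. When $m/k\ge3$ is an integer, that option costs $(m/k)^k$ slices up to a factor $O(\sqrt k)$. Part (c) shows that the cost remains exponential when path length is ignored.

We can also replace the minimum. A *monotone conjunction* $f$ is, for each number of arguments, a function that is symmetric and nondecreasing in each argument. Examples are the minimum, sum, mean and soft minimum. The composed value is

$$
V_\phi(s)=\max_{z,a}f\big((Q_\lambda(s,z,a))_{\lambda\in\phi}\big).
$$

Consider two tasks $\phi,\phi'$ whose $1$-optimal paths from $s$ have equally many entries. We say that $V$ *ranks tasks within $\alpha$* if $V_\phi(s)>V_{\phi'}(s)$ whenever the path for $\phi'$ is more than $\alpha$ times as long as the path for $\phi$. The true optimal values have this property, and (2) reproduces them.

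**Theorem 4.** *Let $w\ge3$, $k\ge1$ and $1\le\alpha<\infty$. There is an environment satisfying Assumption 1, with $m=wk+1$ and $O(\alpha^2m^3)$ states, in which ranking tasks within $\alpha$ requires at least $w^{k-1}/3$ slices. This holds for all tables and every monotone conjunction.*

## 4 Extension to regions that cannot be traversed

Assumption 1 can fail in the presence of one-way lanes or momentum. The place where the agent enters a region then restricts where it can leave. In this case the bound of [1] is close to optimal.

**Theorem 5.** *Let $m\ge3$. In every environment, the tasks targeting $g$ have a $1$-correct library with $\binom m{\lfloor m/2\rfloor}$ slices. There is an environment with $O(m^2)$ states in which every $\infty$-correct library has at least $\frac12\binom m{\lfloor m/2\rfloor}$ slices.*

The upper bound here saves storage only, because it packs the policies of all $2^m$ constraint sets into fewer slices. Theorem 1 also reduces the number of policies that must be trained.

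## 5 Limitations

Our results concern conjunctions of literals in deterministic MDPs. Two gaps remain for libraries under Assumption 1. For finite $\alpha$, the bounds differ by a factor $O(\sqrt m)$. For $\alpha=\infty$, we only place the base between $4^{1/5}\approx1.320$ and $3^{1/3}\approx1.442$. Theorems 2, 3(b) and 4 use one-way moves between regions, and we do not claim them for planar grids.

No lower bound can leave both the tables and the decoder unrestricted, because one real number can encode the whole MDP. Theorem 2 fixes the objectives before the exact transitions are known, and its decoder reads values only at visited states. Theorem 4 constrains composed values, and does not apply to a rule that only has to choose the right action. None of the bounds prevents an agent from planning in the full MDP at deployment.

Theorem 2 also needs $\alpha<\infty$. If length is irrelevant, a decoder can plan in $H$, in the spirit of [4], and follow its plan using the $m+1$ value functions of Remark 1.

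## 6 Conclusion and future work

When regions are traversable, the cost of composing prioritized safety is governed by the chordless paths of the region graph. Their number improves exponentially on the $2^{|\mathcal G|}$ bound of [1], and its base $3^{1/3}$ is optimal in each of the three settings we studied. It remains to find the exact base for libraries when path length is ignored, and to decide whether additive composition can choose correct actions with a smaller base.

**Broader impact.** This work is theoretical. It shows that a small set of composable value functions can fail on some combinations of safety constraints even after perfect training. Guarantees for such systems should state which combinations they cover.

## A Supplementary Material

### A.1 Proof of Theorem 1

**Lemma 1.** *Under Assumption 1, the regions entered by a prioritized safety path, if there are any, form a chordless path of $H$.*

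*Proof.* Suppose the path enters $r_1,\dots,r_j$ in order, arriving at states $s_1,\dots,s_j$.

If $r_i=r_{i'}$ with $i<i'$, replace the part from $s_i$ to $s_{i'}$ by moves inside that region.

If $r_i\to r_{i'}$ is an edge with $i'\ge i+2$, take a sequence of moves that witnesses the edge. Go from $s_i$ inside $r_i$ to the start of that sequence, follow it, and continue inside $r_{i'}$ to $s_{i'}$.

Each replacement keeps the final state, enters no new region, and lowers the number of entries. Neither case can therefore occur. Finally, only unlabeled states lie between consecutive regions of the list, so consecutive regions are joined by an edge. ∎

**Lemma 2.** *We have $\chi(g)<3^{1+m/3}$. For $1\le k\le m/3$, at most $11(m/k)^k$ chordless paths end at $g$ and have at most $k$ other vertices.*

*Proof.* As in [8], arrange the chordless paths ending at $g$ in a tree with root $(g)$. A child is obtained by prepending one vertex. That vertex has an edge into the current first vertex and no edge into any later vertex. Consequently, a vertex that can be prepended at one node cannot be prepended at any proper descendant. The numbers of children along any branch thus sum to at most $m$.

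We show by induction on $m$ that a tree with this property has at most $3^{1+m/3}-1$ nodes. Let the root have $d$ children. The case $d=0$ is clear. Otherwise the tree has at most

$$
1+d\,\big(3^{1+(m-d)/3}-1\big)
$$

nodes. For $d\ge2$, the claim follows from $d\le3^{d/3}$, which holds for all positive integers. For $d=1$, it follows from $3(3^{1/3}-1)>1$.

For the second claim, descend from the root by choosing children uniformly at random. By the AM–GM inequality, each node at depth $j\ge1$ is reached with probability at least $(j/m)^j$. There are therefore at most $b_j=(m/j)^j$ such nodes. Put $b_0=1$. For $1\le j\le k$ we have $b_{j-1}/b_j\le ej/m\le e/3$. Hence

$$
\sum_{j\le k}b_j\le \frac{b_k}{1-e/3}<11\,b_k. \qquad ∎
$$

*Proof of Theorem 1.* Fix a task $\phi$ and a state $s$ that has an admissible path. Let $J^*(s)$ be the least cost of such a path.

Deleting a cycle preserves admissibility and adds no entries. A $1$-optimal path therefore repeats no state and has fewer than $|\mathcal S|$ moves. It follows that the admissible paths of least cost are exactly the $1$-optimal paths.

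If $K$ supports every literal of $\phi$, every path conforming to $K$ is admissible. Hence $-U_\phi(s,a)$ is either infinite or the cost of an admissible path beginning with $a$.

Conversely, take a $1$-optimal path from $s$. Let $K$ list the regions that it enters. If it enters none, let $K$ consist of its final region. By Lemma 1, $K$ is a slice. It supports every literal of $\phi$, and the path conforms to it. Thus $\max_aU_\phi(s,a)=-J^*(s)$, and $\pi_\phi(s)$ begins an admissible path of least cost.

If this action is $\mathsf{done}$, the path is complete. Otherwise it is a move to some $s'$ that enters no forbidden region and has cost $c\ge1$, and $J^*(s)=c+J^*(s')$. By induction on $J^*(s)$, the policy terminates and produces a $1$-optimal path.

The argument used only slices that arise from $1$-optimal paths of $\phi$. If $\phi$ targets $g$, these end at $g$. Under the additional hypothesis, they have at most $k$ other vertices. Lemma 2 gives both counts. ∎

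### A.2 Door environments

In all lower bounds, each region has its own proposition, which we give the same name. For $g\in X\subseteq\mathcal G$, write

$$
\phi_X=g\wedge\bigwedge_{r\in\mathcal G\setminus X}\neg r .
$$

Fix $H$, distinct vertices $u$ and $g$, and a finite $\alpha\ge1$. Put

$$
\Lambda=\lfloor\alpha(m+1)\rfloor+1,\qquad D=\lfloor\alpha(\Lambda+m)\rfloor+1 .
$$

Let $\Sigma$ be a finite set containing the symbols $0$ and $*$. A *door environment* is built as follows.

- Each region $r$ is a two-way corridor. It contains one state $(r,\sigma)$, called a *door*, for each $\sigma\in\Sigma$. Consecutive doors are $D$ moves apart, and each door has a self-loop.
- For each edge $r\to r'$ of $H$, there is a one-way move $(r,*)\to(r',*)$.
- A *wiring* adds further one-way moves $(r,\sigma)\to(r',\sigma')$, where $\sigma\ne*$ and $r\to r'$ is an edge of $H$.
- An unlabeled start state $s$ has two moves. The move $\mathsf{direct}$ leads to $(u,0)$. The move $\mathsf{detour}$ begins a one-way unlabeled corridor that reaches $(u,*)$ after $\Lambda$ moves in total.

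Assumption 1 holds, the region graph is $H$, and there are $O(\alpha^2m^2|\Sigma|)$ states. A path from $u$ to $g$ in $H$ is *fast* if it can be followed from $(u,0)$ with one move per edge.

**Lemma 3.** *Suppose that the induced graph $H[X]$ contains a path from $u$ to $g$, and consider the task $\phi_X$ from $s$.*

*(i) If some shortest $u$–$g$ path of $H[X]$ is fast, the $1$-optimal length is at most $m+1$, and every $\alpha$-optimal path begins with $\mathsf{direct}$.*

*(ii) Otherwise, the $1$-optimal length lies in $[\Lambda,\Lambda+m]$, and every $\alpha$-optimal path begins with $\mathsf{detour}$.*

*Proof.* The regions entered by an admissible path form a $u$–$g$ walk in $H[X]$. Every such walk can be realized through the $*$ doors. The prioritized safety paths are therefore the admissible paths whose entries form a shortest $u$–$g$ path of $H[X]$.

Among these, the shortest that begins with $\mathsf{detour}$ has length in $[\Lambda,\Lambda+m]$. After $\mathsf{direct}$, a fast path can be completed with total length at most $m+1$. Following a path that is not fast requires walking between two doors of some region, which takes at least $D$ moves. Both claims now follow from $\Lambda>\alpha(m+1)$ and $D>\alpha(\Lambda+m)$. ∎

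### A.3 Proof of Theorem 2

Let $\Sigma=\{0,*\}$. The environment $E$ has the wiring $(r,0)\to(r',*)$ for every edge $r\to r'$.

For each chordless path $K=(r_1,\dots,r_j)$ from $u$ to $g$, obtain $E_K$ from $E$ by two changes:

- For $i\le j-2$, redirect the move $(r_i,0)\to(r_{i+1},*)$ to $(r_{i+1},0)$.
- Delete the move $(r_{j-1},0)\to(g,*)$.

The family consists of $E$ and all the $E_K$.

*The correct actions differ.* Every edge of $H[K]$ advances at most one position along $K$. Thus $K$ is the unique shortest $u$–$g$ path in $H[K]$. It is fast in $E$ and not in $E_K$. By Lemma 3, the task $\phi_K$ requires $\mathsf{direct}$ in $E$ and $\mathsf{detour}$ in $E_K$.

*The traces are almost the same.* The traces from $s$ that begin with $\mathsf{detour}$ or $\mathsf{done}$ are the same throughout the family.

Let $T$ be the set of traces that begin with $\mathsf{direct}$ in $E$. After the initial blank, these are exactly the finite or infinite sequences that start at $u$ and whose consecutive terms are equal or joined by an edge. Let $T_K\subseteq T$ contain those that begin with $K$ once consecutive repetitions are merged. The sets $T_K$ are pairwise disjoint, because $K$ is the part of the merged sequence up to its first visit to $g$.

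In $E_K$, every trace that begins with $\mathsf{direct}$ lies in $T$. Every trace in $T\setminus T_K$ also occurs in $E_K$. To realize it, use the $0$ doors while the trace follows $K$, the $*$ doors after it deviates, and self-loops for repetitions. The deleted move is never needed.

*Each objective detects at most one path.* If $Q^\Psi(s,\cdot)$ differs between $E$ and $E_K$, the preceding paragraphs give

$$
\sup_{T\setminus T_K}\Psi<\sup_T\Psi .
$$

This cannot hold for two different paths $K$ and $K'$, since $(T\setminus T_K)\cup(T\setminus T_{K'})=T$.

If the scheme has fewer than $\chi(u,g)$ objectives, there is therefore a $K$ for which all stored values at $s$ agree in $E$ and $E_K$. Given $\phi_K$, the decoder takes the same first action in both environments, and fails in at least one. ∎

### A.4 Proof of Theorem 3

Fix a set $\mathcal R\subseteq\mathcal G\setminus\{g\}$. For $Y\subseteq\mathcal R$, let

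$$
\psi_Y=g\wedge\bigwedge_{r\in\mathcal R\setminus Y}\neg r .
$$

**Lemma 4.** *Fix a library, a state $s$ and an action $a$. Let $\mathcal Y$ be a family of subsets of $\mathcal R$, all of the same size. Suppose that for every $Y\in\mathcal Y$,*

$$
\pi_{\psi_Y}(s)=a\qquad\text{and}\qquad\pi_{\psi_{Y\setminus\{r\}}}(s)\ne a\ \text{ for all }r\in Y.
$$

*Then $|Z|\ge|\mathcal Y|$.*

*Proof.* For $Y\in\mathcal Y$, choose a slice $z$ that attains $\theta=U_{\psi_Y}(s,a)$. Then $Q_{\neg r}(s,z,a)\ge\theta$ for every $r\in\mathcal R\setminus Y$.

Suppose this inequality also held for some $r\in Y$. Adding the literal $\neg r$ would leave the score of $a$ equal to $\theta$, and it cannot raise the score of any action. The policy would still choose $a$, contrary to the hypothesis.

Hence the numbers $Q_{\neg r}(s,z,a)$ are strictly smaller for $r\in Y$ than for $r\in\mathcal R\setminus Y$. Since $|Y|$ is fixed, $z$ determines $Y$. ∎

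*Inequality (3).* The ratio $\beta(w,k)/w^k$ is the largest point probability of a $\mathrm{Binomial}(k,1/w)$ variable. Its variance is at most $k/w$. By Chebyshev's inequality, a set of at most $4\sqrt{k/w}+1$ integers carries probability at least $3/4$. This gives (3).

For parts (a) and (b), let $t$ attain the maximum in (3), and let $\mathcal R=\{(j,i):i\ge1\}$. Let $\mathcal Y$ consist of the sets obtained by choosing $k-t$ layers and one element of $\mathcal R$ in each. Then $|\mathcal Y|=\beta(w,k)$.

**Part (a).** Put $h=2w-4$ and $\Delta=2hk+4t+4$. For each layer $j=1,\dots,k$, let $b=6(j-1)$ and make the following cells free:

- the cells $(b,0)$ and $(b+4,h)$;
- the columns $\{b+1\}\times[-2,h]$, $\{b+3\}\times[-2,h]$ and $\{b+5\}\times[0,h]$;
- for $1\le i<w$, the *rung* $(b+2,\,2i-2)$, which is region $(j,i)$;
- the *shaft* $\{b+2\}\times[-\Delta,-2]$, which is region $(j,0)$.

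Also free the cell $(6k,0)$, the column $\{-1\}\times[-\Delta,0]$, the bottom row $[-1,6k+1]\times\{-\Delta\}$, and the column $\{6k+1\}\times[-\Delta,0]$. The last column is region $g$. Free cells outside the named regions are unlabeled, and all remaining cells are walls. The start is $s=(-1,-1)$.

```
y =  2    # # . 2 . . . # . 2 . . . # #
y =  1    # # . # . # . # . # . # . # #
y =  0    . . . 1 . # . . . 1 . # . . g
y = -1    s # . # . # # # . # . # # # g
y = -2    . # . 0 . # # # . 0 . # # # g
  ...     . # # 0 # # # # # 0 # # # # g
y = -Δ    . . . 0 . . . . . 0 . . . . g
```

*Figure 1: The grid world for $w=3$ and $k=2$. A digit $i$ in layer $j$ marks region $(j,i)$, and # marks a wall.*

In the region graph, consecutive layers are completely joined, $g$ is joined exactly to layer $k$, and all other edges lie within a layer. Read backward from $g$, a chordless path must therefore move to the preceding layer at every step. By Lemma 1, prioritized safety paths to $g$ enter at most $k$ regions before $g$.

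Consider a task $\psi_Y$, and let $n$ be the number of layers in which every rung is forbidden. Shafts are never forbidden. Every path from $s$ to $g$ crosses each column $x=6j-4$, and all free cells of that column belong to regions of layer $j$. Every such path thus has at least $k+1$ entries. We compare two kinds of path.

*Paths that avoid the bottom row.* These pass through all the cells $(6j,0)$. Crossing one layer takes $6+2h$ moves through any rung, and $10+2h$ moves through the top of the shaft. Two moves lead from $s$ to $(0,0)$, and one leads from $(6k,0)$ to $g$. The shortest admissible path of this kind has length

$$
k(6+2h)+4n+3 .
$$

It has $k+1$ entries and must begin with the move *up*.

*Paths that visit the bottom row.* These need at least $\Delta-1$ downward moves and $6k+2$ rightward moves. Their least length is

$$
\Delta+6k+1=k(6+2h)+4t+5 .
$$

It is attained with $k+1$ entries by following the left column and the bottom row. No path of this kind and this length contains an upward move.

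A $1$-correct policy therefore moves up at $s$ exactly when $n\le t$. Each $Y\in\mathcal Y$ has $n=t$, and removing any element gives $n=t+1$. Lemma 4 yields $|Z|\ge\beta(w,k)$.

**Part (b).** Use a door environment over $B_{w,k}$ with $\Sigma=\{*,0,1,\dots,k\}$. The wiring counts regions of the form $(j,0)$. For every edge $r\to(j,i)$ and every $0\le\sigma<k$, it has a move from $(r,\sigma)$ to $((j,i),\sigma+1)$ if $i=0$, and to $((j,i),\sigma)$ otherwise. For $r$ in layer $k$ and $0\le\sigma\le t$, it has the move $(r,\sigma)\to(g,*)$.

All $u$–$g$ paths of the braid have the same length. Such a path is fast exactly when it uses at most $t$ regions of the form $(j,0)$. By Lemma 3, an $\alpha$-correct policy for $\psi_Y$ chooses $\mathsf{direct}$ exactly when $Y$ misses at most $t$ layers. Lemma 4 again yields $|Z|\ge\beta(w,k)$.

**Part (c).** Take the grid of part (a) with $w=5$ and $t=0$. Turn each shaft into wall except for its bottom cell, and make $(0,-\Delta)$ an additional region. Now $m=5k+1$, and the upper and lower routes meet only at $s$ and in $g$. Let $\mathcal R$ be the set of rungs.

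Under $\psi_Y$, the lower route is always admissible and needs $k+2$ entries. The upper route needs $k+1$ entries, and is admissible exactly when $Y$ meets every layer. A terminating policy of the form (1) never revisits $s$. An $\infty$-correct policy therefore moves up at $s$ exactly when $Y$ meets every layer. Apply Lemma 4 to the $4^k$ sets that contain one rung per layer. ∎

### A.5 Proof of Theorem 4

Use a door environment over $B_{w,k}$ with $\Sigma=\{*\}\cup\mathbb Z_w$. For every edge $r\to(j,i)$ and every $\sigma\in\mathbb Z_w$, wire $(r,\sigma)\to((j,i),\sigma+i)$. For $r$ in layer $k$, wire $(r,0)\to(g,*)$.

For $x\in\mathbb Z_w^k$, let $\phi_x$ be the task $\phi_X$ with $X=\{u,g,(1,x_1),\dots,(k,x_k)\}$. Its prioritized safety paths from $s$ have $k+2$ entries. The only $u$–$g$ path within $X$ is fast exactly when $\sum_jx_j=0$ in $\mathbb Z_w$. By Lemma 3, the $1$-optimal length is at most $m+1$ in that case, and exceeds $\alpha(m+1)$ otherwise. Ranking within $\alpha$ thus requires

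$$
V_{\phi_x}(s)>V_{\phi_{x'}}(s)\qquad\text{whenever }\ \sum_jx_j=0\ \text{ and }\ \sum_jx'_j\neq0. \tag{4}
$$

Fix $x$ with sum zero. Choose a pair $(z,a)$ that attains $V_{\phi_x}(s)$, and write $q(j,i)=Q_{\neg(j,i)}(s,z,a)$.

Suppose that $q(j,x_j)\ge q(j,i)$ for some $j$ and some $i\ne x_j$. Let $x'$ be $x$ with coordinate $j$ changed to $i$, so that $x'$ has nonzero sum. The task $\phi_{x'}$ is obtained from $\phi_x$ by replacing the literal $\neg(j,i)$ with $\neg(j,x_j)$. Symmetry and monotonicity of $f$, applied at $(z,a)$, give $V_{\phi_{x'}}(s)\ge V_{\phi_x}(s)$. This contradicts (4).

Hence each $x_j$ is the unique minimizer of $q(j,\cdot)$, and $(z,a)$ determines $x$. There are $w^{k-1}$ vectors with sum zero and three actions at $s$. Therefore $3|Z|\ge w^{k-1}$. ∎

### A.6 Proof of Theorem 5

**Upper bound.** The subsets of an $m$-element set can be partitioned into $\binom m{\lfloor m/2\rfloor}$ chains under inclusion [11]. Take such a partition for $\mathcal G\setminus\{g\}$, and let the chains be the slices.

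For each $Y\subseteq\mathcal G\setminus\{g\}$, fix a stationary policy $\mu_Y$ that follows least-cost paths to $g$ entering only regions of $Y\cup\{g\}$, wherever such paths exist. Let $F_\lambda$ be the set of regions forbidden by the literal $\lambda$. It is empty if $\lambda$ is positive. With the convention $\max\emptyset=-1$, define

$$
Q_\lambda(s,z,a)=\max\{\,|Y| : Y\in z,\ Y\cap F_\lambda=\emptyset,\ \mu_Y(s)=a\,\}.
$$

Let $\phi$ target $g$, and let $X$ be the set of regions other than $g$ that it does not forbid. Within the chain $\{Y\in z:\mu_Y(s)=a\}$, the sets that avoid $F_\lambda$ form an initial segment. Initial segments are nested, so

$$
\min_{\lambda\in\phi}Q_\lambda(s,z,a)=\max\{\,|Y| : Y\in z,\ Y\subseteq X,\ \mu_Y(s)=a\,\}.
$$

This is at most $|X|$, with equality exactly when $X\in z$ and $a=\mu_X(s)$. Hence $\pi_\phi=\mu_X$. Least-cost admissible paths are $1$-optimal, by the argument in A.1, which did not use Assumption 1 for this fact.

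**Lower bound.** Let $k=\lfloor(m-1)/2\rfloor$. The regions are $\mathcal R=\{1,\dots,m-1\}$, an additional region $r_0$, and a single-state region $g$. Each $r\in\mathcal R$ has states $(r,1),\dots,(r,k)$. All moves are one-way, and the unlabeled start $s$ has two.

- The move $\mathsf{direct}$ leads to an unlabeled state with a move to every $(r,1)$. There are moves $(r,c)\to(r',c+1)$ for $r<r'$ and $c<k$, and a move from every $(r,k)$ to $g$.
- The move $\mathsf{detour}$ begins a corridor to $g$. The corridor contains $k+1$ states of $r_0$, separated by unlabeled states.

To make each region other than $g$ connected, add to it one dead-end state with an incoming move from each of its other states. The environment has $O(m^2)$ states.

Under $\psi_Y$, the detour is always admissible and has $k+2$ entries. An admissible path beginning with $\mathsf{direct}$ exists exactly when $|Y|\ge k$, and it has $k+1$ entries. An $\infty$-correct policy therefore chooses $\mathsf{direct}$ exactly when $|Y|\ge k$. Lemma 4, applied to all $k$-element subsets of $\mathcal R$, gives

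$$
|Z|\ge\binom{m-1}{\lfloor(m-1)/2\rfloor}\ge\frac12\binom m{\lfloor m/2\rfloor}. \qquad ∎
$$
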